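\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{mechanism}{Mechanism}

\newcommand{\e}{\mathrm{e}}
\newcommand{\AV}{\mathrm{AV}}
\newcommand{\PAV}{\mathrm{PAV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\title{Tight Tradeoffs for Differentially Private\\ Approval-Based Committee Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how strongly an $\epsilon$-differentially private committee rule can favor the committees that satisfy a voting axiom. For extended justified representation (EJR) with $n$ voters and $k$ seats, Li, Guo, Xia, Cao, and Wang placed the optimal probability ratio between $\e^{\epsilon/2}$ and $\e^{\lceil n/k\rceil\epsilon}$. We prove that it is exactly $\e^{\epsilon}$ once $n$ exceeds a threshold logarithmic in the number $m$ of alternatives, and that it tends to $\e^{\epsilon/2}$ as $m$ grows with $n$ fixed. The same holds for justified representation (JR) and proportional justified representation (PJR). For Pareto efficiency the optimal ratio tends to $\e^{\epsilon/(2k)}$ as $m$ grows, uniformly in $n$. For large electorates and enough alternatives, we also determine the exact tradeoffs among the three proportionality axioms, and between Pareto efficiency and each of JR and PJR. For Pareto efficiency against EJR, and against the Condorcet criterion with $n$ odd, our bounds are asymptotically tight.
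\end{abstract}

\section{Introduction}

In an approval-based committee (ABC) election, each of $n$ voters approves some of $m$ alternatives, and a rule selects $k$ winners. Such rules are compared through axioms. Proportionality axioms, such as JR, PJR, and EJR \cite{aziz17,sanchez17}, protect large groups of like-minded voters. Efficiency axioms, such as Pareto efficiency (PE) and the Condorcet criterion (CC), compare committees by the number of approved members that they give each voter.

The outcome of an election can also reveal individual ballots \cite{liu20}. Differential privacy (DP) \cite{dwork06} limits this leakage, but no $\epsilon$-DP rule satisfies any of these five axioms with certainty \cite{li24}. Li et al.~\cite{li24} therefore measured an axiom by its \emph{level}: the factor by which each committee that the axiom favors is more likely than each committee that it disfavors. They bounded the level of one axiom under DP (two-way tradeoffs) and the levels of two axioms together (three-way tradeoffs). Their two-way bounds match only for CC, and for compatible pairs of axioms they give only upper bounds. They left the following problem open.

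\begin{center}
\emph{Which levels of the axioms, alone and in combination, can an $\epsilon$-DP committee rule attain?}
\end{center}

\subsection{Our contributions}

Write $\theta,\rho,\kappa,\beta,\eta$ for the levels of JR, PJR, EJR, PE, and CC. Let $M=\binom mk$ and $H_k=1+\frac12+\dots+\frac1k$, and put
\begin{equation}\label{eq:n0}
n_0=4k^2H_k\Bigl(3+\frac1\epsilon\ln\bigl((1+2/\epsilon)M\bigr)\Bigr),
\qquad
L=(k-1)n-(k-2)\bigl(\lceil n/k\rceil-1\bigr).
\end{equation}
For fixed $k$ and $\epsilon$, the threshold $n_0$ is $O(\log m)$. Table~\ref{tab} compares our results with those of \cite{li24}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llll@{}}
\toprule
Axioms & Li et al.~\cite{li24} & This paper, for $n\ge n_0$ & Also assumed\\
\midrule
JR; PJR & optimum in $[\e^{\epsilon/2},\e^{\epsilon}]$ & optimum $\e^\epsilon$ & \\
EJR & optimum in $[\e^{\epsilon/2},\e^{\lceil n/k\rceil\epsilon}]$ & optimum $\e^\epsilon$ & \\
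PE & optimum in $[\e^{\epsilon/(2k)},\e^{\epsilon/k}]$ & optimum $\e^{(1+O(k/m))\epsilon/(2k)}$ & $m\ge2k$\\
\midrule
JR, PJR & only if $\theta\rho\le\e^\epsilon$ & iff $\theta\rho\le\e^\epsilon$ & $m\ge5k$\\
JR, EJR & only if $\theta\kappa\le\e^\epsilon$ & iff $\theta\kappa\le\e^\epsilon$ & $m\ge5k$\\
PJR, EJR & only if $\rho\kappa\le\e^{\lceil n/k\rceil\epsilon}$ & iff $\rho\kappa\le\e^\epsilon$ & $m\ge5k$\\
PE, PJR & only if $\rho\beta^{nk-1}\le\e^{n\epsilon}$ & iff $\rho=\beta=1$ & $m>2k$\\
PE, JR & only if $\theta\beta^{nk-1}\le\e^{n\epsilon}$ & iff $\theta\beta^L\le\e^\epsilon$ & $m\ge n+3k$\\
PE, EJR & only if $\kappa\beta^{nk-1}\le\e^{n\epsilon}$ & if $\kappa\beta^{nk}\le\e^\epsilon$ & \\
 & & only if $\kappa\beta^{(1-o(1))nk}\le\e^\epsilon$ & $m\ge n+3k$, $k\to\infty$\\
PE, CC & only if $\eta\beta^{nk-1}\le\e^{n\epsilon}$ & if $\eta,\beta^{2k}\le\e^{(1-o(1))\epsilon}$ & $n/\ln M\to\infty$\\
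\bottomrule
\end{tabular}
\caption{Attainable levels under $\epsilon$-DP, for fixed $\epsilon$, $2\le k<n$, and $m\ge k+2$. All levels are at least $1$. The earlier upper bounds involving PE are proved for neutral rules and $m\ge n+2k-1$.}
\label{tab}
\end{table}

Our main result concerns two-way tradeoffs. For $n\ge n_0$, the optimal level of each of JR, PJR, and EJR is exactly $\e^\epsilon$, the square of the best level previously attained (Theorem~\ref{thm:main}). Our optimal rule also returns an EJR committee except with probability exponentially small in $n$. A logarithmic number of voters is necessary: for fixed $k$, $\epsilon$, and $c<1$, the optimum tends to $\e^{\epsilon/2}$ if $m\to\infty$ with $n\le ck\ln m/\epsilon$. Theorem~\ref{thm:PE} closes the gap for PE up to a lower-order term.

For three-way tradeoffs, the proportionality axioms share one budget, in that only the product of their levels matters (Theorem~\ref{thm:family}). PE interacts with the other axioms in three different ways. With PJR, no nontrivial levels are possible. With JR or EJR and $m\ge n+3k$, the optimal $\ln\beta$ drops by a factor of order $n$. With CC, a single rule approaches both two-way optima (Theorems~\ref{thm:PEPJR}--\ref{thm:PECC}).

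\subsection{Related work and discussions}

The model and the approximate axioms are due to Li et al.~\cite{li24}, who built on results for single-winner voting \cite{li23,li25}. They stated the upper bound $\e^\epsilon$ for $\theta$, $\rho$, $\theta\rho$, and $\theta\kappa$. In these four cases, what is new here is the matching rule and the sharper bound for large $m$. We also borrow two of their devices: neighboring profiles that exchange the roles of two committees, and Pareto chains built from nested sets of supporters.

The closest later work is by Kehne, Schmidt-Kraepelin, and Sornat \cite{kehne25}. They obtain a strengthening of EJR with certainty under $(\epsilon,\delta)$-DP, using among other rules a softmax version of Proportional Approval Voting (PAV), and they discuss relaxations under pure DP. Our Mechanism~\ref{mech:floor} also uses a softmax of PAV, together with the swap argument of Aziz et al.~\cite{aziz18}. Its purpose here is to absorb the normalization that costs the exponential mechanism \cite{mt07} a factor of two. Hillebrand et al.~\cite{hillebrand26} study a different measure, the margin of victory needed to publish a single winner privately.

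The counting step in Lemma~\ref{lem:reversal} is a packing argument in the sense of Hardt and Talwar \cite{ht10}. Liu and Talwar \cite{lt19} showed that a factor of two is unavoidable in a general selection problem. Theorem~\ref{thm:PEPJR} exploits the known fact that PJR is not determined by the voters' utilities; see, e.g., \cite{dong26}. The function $F$ in Mechanism~\ref{mech:CC} comes from the optimal balanced mechanism for binary queries \cite{doliveira21}.

\section{Preliminaries}

Let $A$ be a set of $m$ alternatives and $N=\{1,\dots,n\}$ the set of voters. A \emph{profile} $P$ assigns a nonempty ballot $P_i\subseteq A$ to each voter. A \emph{committee} is a $k$-subset $W$ of $A$. Voter $i$ has \emph{utility} $|P_i\cap W|$ and is \emph{represented} if it is positive. An alternative that nobody approves is a \emph{dummy}. A \emph{rule} assigns to each profile a distribution $p_P$ on the $M$ committees. It is \emph{neutral} if it commutes with permutations of $A$. Throughout,
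\[
2\le k<n,\qquad m\ge k+2,\qquad s=\lceil n/k\rceil,\qquad \epsilon>0.
\]
In particular $2\le s\le(n+1)/2$, and hence $nk/2\le L\le nk$.

\paragraph{Differential privacy.}
Two profiles are \emph{neighbors} if they differ in one ballot. A rule is $\epsilon$-DP if $p_P(W)\le\e^\epsilon p_{P'}(W)$ for all neighbors $P,P'$ and all committees $W$.

\paragraph{Axioms.}
For an integer $\ell\ge1$, a group $V\subseteq N$ is \emph{$\ell$-cohesive} if $|V|\ge\ell n/k$ and $|\bigcap_{i\in V}P_i|\ge\ell$. A committee $W$ satisfies
\begin{itemize}
\item \emph{JR} if every $1$-cohesive group has a represented member;
\item \emph{PJR} if $|W\cap\bigcup_{i\in V}P_i|\ge\ell$ for every $\ell$ and every $\ell$-cohesive group $V$;
\item \emph{EJR} if, for every $\ell$, every $\ell$-cohesive group has a member with utility at least $\ell$.
\end{itemize}
EJR implies PJR, which implies JR. We say that $W$ \emph{dominates} $X$ if every voter has at least as much utility in $W$ as in $X$, and some voter has more. A committee that dominates a JR (or EJR) committee satisfies JR (or EJR) too. We call $W$ the \emph{Condorcet committee} if, for each $X\ne W$, more than $n/2$ voters have strictly more utility in $W$ than in $X$.

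\begin{definition}[Approximate axioms \cite{li24}]\label{def:levels}
Let $\lambda\ge1$. A rule satisfies $\lambda$-JR if, in every profile $P$,
\[
p_P(W)\ge\lambda\,p_P(X)
\]
whenever $W$ satisfies JR and $X$ does not. The axioms $\lambda$-PJR and $\lambda$-EJR are defined likewise. The rule satisfies $\lambda$-PE if the inequality holds whenever $W$ dominates $X$. It satisfies $\lambda$-CC if the inequality holds whenever $W$ is the Condorcet committee and $X\ne W$.
\end{definition}

A list of approximate axioms is \emph{feasible} if one $\epsilon$-DP rule satisfies them all. An axiom listed at level $1$ is still a constraint, while an unlisted axiom imposes nothing.

\paragraph{Scores.}
A \emph{score} assigns a real number $u_P(W)$ to each profile and committee. Its \emph{sensitivity} is the maximum of $|u_P(W)-u_{P'}(W)|$ over all committees and neighbors. It \emph{meets} an approximate axiom if the weights $\e^{u_P(W)}$ obey the inequalities of Definition~\ref{def:levels}. The scores $\AV_P(W)=\sum_i|P_i\cap W|$ and $\PAV_P(W)=\sum_iH_{|P_i\cap W|}$, with $H_0=0$, have sensitivity at most $k$ and $H_k$.

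The \emph{exponential mechanism} \cite{mt07} uses $p_P(W)\propto\e^{u_P(W)}$, so it satisfies every axiom that $u$ meets. It is $\epsilon$-DP if $u$ has sensitivity at most $\epsilon/2$, since each weight and the sum of the weights then change by a factor of at most $\e^{\epsilon/2}$.

\section{Two-way Tradeoffs}\label{sec:two}

Our upper bounds rest on two lemmas. The first shows that neutrality costs nothing.

\begin{lemma}\label{lem:neutral}
Every feasible list is satisfied by a neutral $\epsilon$-DP rule. For such a rule, if at most $d$ ballots of $P$ differ from $A$, then $\e^{-d\epsilon}/M\le p_P(W)\le\e^{d\epsilon}/M$ for all $W$.
\end{lemma}

\begin{proof}
Replace $p_P(W)$ by the average of $p_{gP}(gW)$ over all permutations $g$ of $A$. This preserves DP and the axioms, which are systems of linear inequalities invariant under relabeling. A neutral rule is uniform when every ballot is $A$. Now apply DP $d$ times.
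\end{proof}

\begin{lemma}\label{lem:reversal}
Fix a feasible list, neighbors $P,P'$, a committee $U$, a set $B\subseteq A$ with $|B|\ge k$, and $\lambda\ge1$. Suppose that the axioms in the list imply
\[
p_P(U)\ge\lambda\,p_P(X)\quad\text{and}\quad p_{P'}(X)\ge\lambda\,p_{P'}(U)
\qquad\text{for every committee }X\subseteq B.
\]
Then $\lambda\le\e^\epsilon$. If at most $d$ ballots of $P$ differ from $A$, then also
\[
\lambda^2\Bigl(1-\frac{k\,|A\setminus B|\,\e^{d\epsilon}}{m}\Bigr)\le\e^\epsilon .
\]
\end{lemma}

\begin{proof}
Take the rule of Lemma~\ref{lem:neutral}. For each committee $X\subseteq B$,
\begin{equation}\label{eq:reversal}
\lambda^2p_P(X)\le\lambda\,p_P(U)\le\lambda\e^\epsilon p_{P'}(U)\le\e^\epsilon p_{P'}(X).
\end{equation}
The first claim follows from $p_{P'}(X)\le\e^\epsilon p_P(X)$ and $p_P(X)>0$. At most $Mk|A\setminus B|/m$ committees are not contained in $B$, and each has probability at most $\e^{d\epsilon}/M$ in $P$. Summing \eqref{eq:reversal} over $X\subseteq B$ therefore gives the second claim.
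\end{proof}

\subsection{DP against proportionality}

We begin with one upper bound for all three axioms.

\begin{theorem}[JR, PJR, and EJR, upper bound]\label{thm:upper}
If $\lambda$-JR, $\lambda$-PJR, or $\lambda$-EJR is feasible, then $\lambda\le\e^\epsilon$ and $\lambda^2(1-2k\e^{s\epsilon}/m)\le\e^\epsilon$.
\end{theorem}

\begin{proof}
Choose a committee $U$ and alternatives $x\in U$ and $a\notin U$. Voters $2,\dots,s$ have ballot $\{a\}$, and voters $s+1,\dots,n$ have ballot $A$. Voter $1$ has ballot $\{a,x\}$ in $P$ and ballot $A\setminus U$ in $P'$.

A cohesive group containing a voter $i>s$ always has a member with utility $k$. The only other cohesive group is $\{1,\dots,s\}$, whose only common alternative is $a$. So in both profiles each of the three axioms holds exactly for the committees that represent voter $1$. Let $B=A\setminus\{a,x\}$. In $P$, the committee $U$ represents her and no committee inside $B$ does. In $P'$, every committee inside $B$ represents her and $U$ does not. Apply Lemma~\ref{lem:reversal} with $d=s$.
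\end{proof}

\paragraph{The lower bound.}
The exponential mechanism reserves half of its privacy budget for the normalizing constant. We avoid this by leaving the weights unnormalized. Each committee gets a small \emph{floor} probability $\delta\e^{u_P(W)}$, with $\delta$ independent of $P$, and a second private distribution supplies the missing mass. That distribution must stay below the floor on all committees that violate EJR. The next lemma, reproved in Appendix~\ref{app:two}, lets us arrange this.

\begin{lemma}[Aziz et al.~\cite{aziz18}]\label{lem:pav}
If $W$ violates EJR in $P$, then some committee $X$ has $\PAV_P(X)\ge\PAV_P(W)+n/k^2$.
\end{lemma}

\begin{mechanism}[Floor mechanism]\label{mech:floor}
Given a score $u$ and a profile $P$:
\begin{enumerate}
\item Set $\tau=\epsilon/(4H_k)$ and $\delta=\e^{-\tau n/k^2}$. Let $\nu_P$ be the distribution with $\nu_P(W)\propto\e^{\tau\PAV_P(W)}$.
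\item Let $\xi_P$ be the least $\xi\in[\e^{-\epsilon/2},1]$ with $\sum_W\max\{\delta\e^{u_P(W)},\,\xi\nu_P(W)\}=1$.
\item Output $W$ with probability $p_P(W)=\max\{\delta\e^{u_P(W)},\,\xi_P\nu_P(W)\}$.
\end{enumerate}
\end{mechanism}

\begin{proposition}\label{prop:floor}
Let $n\ge n_0$, and let $u$ have values in $[0,3\epsilon]$ and sensitivity at most $\epsilon$. Then Mechanism~\ref{mech:floor} is well defined and $\epsilon$-DP. It satisfies each of $\theta$-JR, $\rho$-PJR, and $\kappa$-EJR that $u$ meets. It satisfies $\beta$-PE if $u$ meets it and $\ln\beta\le\epsilon/(4kH_k)$. Its output violates EJR with probability at most $M\exp(3\epsilon-\epsilon n/(4k^2H_k))$.
\end{proposition}

\begin{proof}
By \eqref{eq:n0}, $M\e^{3\epsilon}\delta\le\epsilon/(2+\epsilon)\le1-\e^{-\epsilon/2}$. The sum in step 2 is continuous in $\xi$ and lies between $\xi$ and $\xi+M\e^{3\epsilon}\delta$. It is therefore at most $1$ at $\xi=\e^{-\epsilon/2}$ and at least $1$ at $\xi=1$, so $\xi_P$ exists.

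Between neighbors, $\delta\e^{u_P(W)}$ changes by a factor of at most $\e^\epsilon$. Each of $\xi_P$ and $\nu_P(W)$ changes by a factor of at most $\e^{\epsilon/2}$, the latter because $\tau\PAV$ has sensitivity at most $\epsilon/4$. Hence the maximum in step 3 changes by a factor of at most $\e^\epsilon$.

If $X$ violates EJR, then $\nu_P(X)\le\delta$ by Lemma~\ref{lem:pav}, so $p_P(X)=\delta\e^{u_P(X)}$. This proves the last claim. It also gives $p_P(W)/p_P(X)\ge\e^{u_P(W)-u_P(X)}$ for every $W$. Since a committee that violates JR or PJR also violates EJR, the three proportionality claims follow.

Finally, if $W$ dominates $X$, then $\PAV_P(W)\ge\PAV_P(X)+1/k$, so $\nu_P(W)\ge\e^{\tau/k}\nu_P(X)\ge\beta\nu_P(X)$. Each term of the maximum for $W$ is thus at least $\beta$ times the corresponding term for $X$.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
For each of JR, PJR, and EJR, the largest feasible level lies in $[\e^{\epsilon/2},\e^\epsilon]$. It equals $\e^\epsilon$ whenever $n\ge n_0$. For fixed $\epsilon$, it tends to $\e^{\epsilon/2}$ whenever $k\e^{s\epsilon}/m\to0$.
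\end{theorem}

\begin{proof}
Let $u_P(W)=\ln\lambda$ if $W$ satisfies the axiom, and $u_P(W)=0$ otherwise. The exponential mechanism attains $\lambda=\e^{\epsilon/2}$, as in \cite{li24}. For $n\ge n_0$, Proposition~\ref{prop:floor} attains $\lambda=\e^\epsilon$. Theorem~\ref{thm:upper} gives both upper bounds.
\end{proof}

\subsection{DP against efficiency}

The exponential mechanism with score $\frac{\epsilon}{2k}\AV$ is $\epsilon$-DP and satisfies $\e^{\epsilon/(2k)}$-PE \cite{li24}. This is nearly optimal when $m$ is much larger than $k$, however many voters there are.

\begin{theorem}[PE, upper bound]\label{thm:PE}
If $m\ge2k$ and $\beta$-PE is feasible, then
\[
2k\ln\beta\le\epsilon+\frac km\,(\epsilon+\e^\epsilon-1).
\]
\end{theorem}

\begin{proof}
Fix a committee $U$. Voter $1$ has ballot $U$ in $P$ and $A\setminus U$ in $P'$. All other ballots are $A$. For a committee $X$ let $J=|U\setminus X|$. Moving from $U$ to $X$ by $J$ single swaps shows that
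\[
p_P(X)\le\beta^{-J}p_P(U),\qquad p_{P'}(X)\ge\beta^{J}p_{P'}(U).
\]
Lemma~\ref{lem:reversal} with $B=A\setminus U$ gives $z:=k\ln\beta\le\epsilon$. Summing both inequalities over all $X$ and using $p_P(U)\le\e^\epsilon p_{P'}(U)$ gives $\E\beta^J\le\e^\epsilon\,\E\beta^{-J}$, where $X$ is uniform. We have $0\le J\le k$ and $\E J=k(1-k/m)$, so by convexity
\[
\E\beta^J\ge\e^{(1-k/m)z},\qquad
\E\beta^{-J}\le\frac km+\Bigl(1-\frac km\Bigr)\e^{-z}\le\exp\Bigl(-z+\frac km(\e^z-1)\Bigr).
\]
Thus $2z\le\epsilon+\frac km(z+\e^z-1)$. Now use $z\le\epsilon$ on the right.
\end{proof}

For CC with $n$ odd, the optimal level is $\e^\epsilon$ \cite[Theorem 5 and Proposition 3]{li24}.

\section{Three-way Tradeoffs}\label{sec:three}

We now consider the pairs of axioms that are compatible without privacy. This excludes only CC paired with a proportionality axiom \cite{li24}. The first result also covers the three proportionality axioms taken together.

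\begin{theorem}[JR, PJR, and EJR against each other]\label{thm:family}
Take a nonempty sublist of $\theta$-JR, $\rho$-PJR, $\kappa$-EJR, and let $\lambda$ be the product of its levels.
\begin{enumerate}[\rm(1)]
\item If $m\ge5k$ and the list is feasible, then $\lambda\le\e^\epsilon$ and $\lambda^2(1-4k^2\e^{n\epsilon}/m)\le\e^\epsilon$.
\item The list is feasible if $\lambda\le\e^{\epsilon/2}$, or if $\lambda\le\e^\epsilon$ and $n\ge n_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Partition $A$ into three committees $C,Y,U$, a set $D$ of $k-1$ dummies, and a remainder $B$. Fix distinct $y_1,y_2\in Y$. Everyone approves $C$. Voter $1$ approves $Y\setminus\{y_1\}$, and all others approve $Y\setminus\{y_2\}$. Voters $s+1,\dots,n$ also approve $U\cup B$. Finally, voter $1$ approves $U$ in $P$ and $B$ in $P'$. There are no other approvals.

Fix $c\in C$ and a committee $X\subseteq B$. In $P$, the group $N$ is the unique $k$-cohesive group, and the following hold.
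\begin{itemize}
\item $T_3=U$ satisfies EJR, since all but $s-1$ voters have utility $k$.
\item $T_2=Y$ satisfies PJR but not EJR, since every utility is $k-1$ and the ballots together cover $Y$.
\item $T_1=D\cup\{c\}$ satisfies JR but not PJR, since everyone approves $c$ and no other member.
\item $T_0=X$ violates JR, since voters $1,\dots,s$ are unrepresented.
\end{itemize}
Number JR, PJR, EJR as $1,2,3$, and let $i_1>\dots>i_r$ be the listed axioms. In the sequence $T_3,T_{i_1-1},\dots,T_{i_{r-1}-1},T_0$, the $j$th step goes from a committee satisfying axiom $i_j$ to one violating it. Hence $p_P(U)\ge\lambda p_P(X)$. The same holds in $P'$ with $U$ and $X$ exchanged. Apply Lemma~\ref{lem:reversal} with $d=n$.

(2) Let $u_P(W)$ be the sum of the logarithms of the levels of those listed axioms that $W$ satisfies. The axioms are nested, so $u$ meets them all. Its values lie in $[0,\ln\lambda]$. Use the exponential mechanism in the first case and Proposition~\ref{prop:floor} in the second.
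\end{proof}

Next we pair PE with each proportionality axiom. A Pareto improvement can destroy PJR, and a neutral private rule must give both committees positive probability.

\begin{theorem}[PE against PJR]\label{thm:PEPJR}
Let $m>2k$. Then $\beta$-PE and $\rho$-PJR are feasible together if and only if $\beta=\rho=1$.
\end{theorem}

\begin{proof}
The uniform rule attains $\beta=\rho=1$. For the converse, take disjoint committees $C,Y$ and distinct $y_1,y_2\in Y$. Let $P_1=C$, $P_2=C\cup(Y\setminus\{y_1\})$, and $P_i=C\cup(Y\setminus\{y_2\})$ for $i\ge3$. Since $s\ge2$, every cohesive group has a member with utility $k-1$ in $Y$. The only $k$-cohesive group is $N$, whose ballots cover $Y$. So $Y$ satisfies PJR.

Let $Z$ consist of $k-1$ members of $C$ and a dummy. Then $Z$ dominates $Y$, and $N$ witnesses that $Z$ violates PJR. Thus $p_P(Z)\ge\beta p_P(Y)\ge\beta\rho\,p_P(Z)$. By Lemma~\ref{lem:neutral} we may assume $p_P(Z)>0$, so $\beta\rho\le1$.
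\end{proof}

JR survives Pareto improvements. However, a JR committee at the bottom of a long Pareto chain must still be more likely than every committee violating JR. This leads to the exponent $L$ in \eqref{eq:n0}.

\begin{theorem}[PE against JR]\label{thm:PEJR}
Consider the list $\beta$-PE, $\theta$-JR, and let $\lambda=\theta\beta^L$.
\begin{enumerate}[\rm(1)]
\item If $m\ge n+3k$ and the list is feasible, then $\lambda\le\e^\epsilon$ and $\lambda^2(1-k(n+2k)\e^{n\epsilon}/m)\le\e^\epsilon$.
\item The list is feasible if $\lambda\le\e^{\epsilon/2}$, or if $\lambda\le\e^\epsilon$ and $n\ge n_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $n'=n-s+1$, so that $n'\ge s$ and $L=(k-1)n'+s-1$. Call voters $1,\dots,n'$ \emph{active} and the other $s-1$ voters \emph{passive}. Partition $A$ into alternatives $a,c_1,\dots,c_{n'-1}$, a committee $U$, a set of $k-1$ dummies, and a remainder $B$. Then $|B|\ge k$ and $|A\setminus B|\le n+2k$. The approvals are exactly as follows.
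\begin{itemize}
\item Voter $1$ and the passive voters approve $a$.
\item Voters $1,\dots,j$ approve $c_j$.
\item Voters $2,\dots,n'$ approve $U\cup B$.
\item Voter $1$ approves $U$ in $P$ and $B$ in $P'$.
\end{itemize}
Say that an alternative has \emph{rank} $j$ if its supporters are exactly $1,\dots,j$. In $P$, members of $U$ have rank $n'$, each $c_j$ has rank $j$, and dummies have rank $0$. Lowering the rank of the alternative in one seat yields a dominated committee.

Starting from $U$, lower $k-1$ seats to rank $0$, one seat after another and in unit steps. Then lower the last seat to rank $n'-s+1\ge1$. This takes $L$ steps and ends in a committee $Z$. Its unrepresented voters are the $s-1$ passive voters and $s-1$ active voters other than voter $1$. No alternative has supporters in both of these sets, so $Z$ satisfies JR.

Every committee $X\subseteq B$ violates JR in $P$, since the $s$ supporters of $a$ are unrepresented. Hence $p_P(U)\ge\beta^Lp_P(Z)\ge\lambda p_P(X)$. In $P'$, the same argument starting from $X$ gives $p_{P'}(X)\ge\lambda p_{P'}(U)$. Apply Lemma~\ref{lem:reversal}.

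(2) We claim that if $W$ satisfies JR and $Y$ does not, then
\begin{equation}\label{eq:gap}
\AV_P(Y)-\AV_P(W)\le L-k .
\end{equation}
Let $V$ be a $1$-cohesive group unrepresented by $Y$. Let $c$ be a member of $Y$ with the most supporters, say $z$ of them. Then $z\le n-s$ and $\AV_P(Y)\le kz$. Since $W$ satisfies JR, it represents at least $z-(s-1)$ supporters of $c$. It also represents a member of $V$, who does not support $c$. So $\AV_P(W)\ge z-s+2$, and the left side of \eqref{eq:gap} is at most $(k-1)(n-s)+s-2=L-k$.

Put $b=\ln\beta$ and
\[
u_P(W)=b\,\AV_P(W)+\bigl(\ln\theta+(L-k)b\bigr)\one[W\text{ satisfies JR}].
\]
This score meets $\theta$-JR by \eqref{eq:gap}. It meets $\beta$-PE because $L\ge k$ and a Pareto improvement preserves JR and raises $\AV$ by at least $1$. Its sensitivity is at most $kb+\ln\theta+(L-k)b=\ln\lambda$, so the exponential mechanism handles the first case.

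In the second case, $b\le\epsilon/L\le2\epsilon/(nk)$. Hence $u$ has values in $[0,3\epsilon]$, and $b\le\epsilon/(4kH_k)$ because $n\ge n_0\ge8H_k$. Proposition~\ref{prop:floor} applies.
\end{proof}

With fewer alternatives, Pareto chains are shorter. Proposition~\ref{prop:few} in Appendix~\ref{app:three} shows that the right exponent of $\beta$ is $\Theta(k\min\{n,m\})$ for all $m\ge4k$.

\begin{theorem}[PE against EJR]\label{thm:PEEJR}
Consider the list $\beta$-PE, $\kappa$-EJR.
\begin{enumerate}[\rm(1)]
\item If $m\ge n+3k$ and the list is feasible, then $\kappa\beta^{(n-2)k/2}\le\e^\epsilon$.
\item For each $\gamma>0$ there is $k_0$, depending only on $\gamma$, such that for $k\ge k_0$ the conclusion of {\rm(1)} improves to $\kappa\beta^{(1-\gamma)nk}\le\e^\epsilon$.
\item The list is feasible if $\kappa\beta^{nk}\le\e^{\epsilon/2}$, or if $\kappa\beta^{nk}\le\e^\epsilon$ and $n\ge n_0$.
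\end{enumerate}
\end{theorem}

Parts (1) and (3) adapt the preceding proof. Part (2) needs an EJR committee from which almost $nk$ successive Pareto improvements are possible. We obtain one from alternatives that each have nearly unanimous support, while large sets of them have few common supporters. The full proof is in Appendix~\ref{app:three}.

Finally we turn to PE and CC. Let $q=\lfloor n/2\rfloor+1$, and define the \emph{deficit} of a committee by
\[
\Delta_P(W)=\max\Bigl\{0,\ q-\min_{X\ne W}\bigl|\{i:|P_i\cap W|>|P_i\cap X|\}\bigr|\Bigr\}.
\]
A slight penalty on the deficit separates the Condorcet committee from every rival with a large deficit. At most one rival can have a small deficit, and then the two committees hold almost all the probability. We can redistribute that probability between them at little cost in privacy.

\begin{mechanism}[AV with a runoff]\label{mech:CC}
Fix $\gamma\in(0,1/3)$, and set
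\[
\sigma=\gamma\epsilon,\quad h=\epsilon-\sigma,\quad b=\frac{\epsilon-3\sigma}{2k},\quad r=\frac h\sigma,\quad \eta=\e^h,\quad F(j)=\frac{\eta^{1-j}}{1+\eta}.
\]
Call a pair of distinct committees \emph{close} in $P$ if their deficits sum to less than $r$.
\begin{enumerate}
\item Let $\pi_P(W)\propto\exp(b\,\AV_P(W)-\sigma\Delta_P(W))$. If no pair is close, use $p_P=\pi_P$.
\item If $\{W,W'\}$ is close, let $S=\pi_P(W)+\pi_P(W')$ and $y=\pi_P(W)/S$. Set
\begin{equation}\label{eq:split}
x=\operatorname{median}\bigl(F(\Delta_P(W)),\,y,\,1-F(\Delta_P(W'))\bigr),\quad p_P(W)=Sx,\quad p_P(W')=S(1-x),
\end{equation}
and let $p_P=\pi_P$ on all other committees.
\end{enumerate}
\end{mechanism}

\begin{theorem}[PE against CC]\label{thm:PECC}
If
\[
n\ge\frac4{\gamma^2}+\frac{2}{\gamma\epsilon}\ln\Bigl(\Bigl(2+\frac1{\gamma\epsilon}\Bigr)M\Bigr),
\]
then Mechanism~\ref{mech:CC} is well defined and satisfies $\epsilon$-DP, $\e^{(1-\gamma)\epsilon}$-CC, and $\e^{(1-3\gamma)\epsilon/(2k)}$-PE.
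\end{theorem}

The proof is in Appendix~\ref{app:three}. Fix $\epsilon$, and let $m/k\to\infty$ and $n/\ln M\to\infty$ with $n$ odd. Then we can let $\gamma\to0$. By Theorem~\ref{thm:PE} and the optimum for CC recalled after it, both $\ln\beta$ and $\ln\eta$ come within a factor $1-o(1)$ of their separate optima. In this limit there is no tradeoff between PE and CC.

\section{Conclusion and Future Work}

The optimal level of proportionality under $\epsilon$-DP is $\e^\epsilon$ in large electorates, and it approaches $\e^{\epsilon/2}$ when the alternatives are sufficiently numerous. The same two values govern $\theta\rho\kappa$ and $\theta\beta^L$.

Several questions remain open. For fixed $\epsilon$, we locate the transition between the two values only between $n=\Omega(k\log(m/k))$ and $n=O(k^3\log k\log m)$. Our bounds for PE alone, for PE against EJR, and for PE against CC are tight only asymptotically, the last for odd $n$. For PE against JR with $4k\le m<n+3k$, we know the exponent only up to a constant factor. Both of our mechanisms enumerate all committees, so we have not answered the question of polynomial running time raised in \cite{li24}.

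\begin{thebibliography}{99}
\small
\bibitem{aziz17} H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, and T. Walsh. Justified representation in approval-based committee voting. \emph{Social Choice and Welfare}, 48(2), 2017.
\bibitem{aziz18} H. Aziz, E. Elkind, S. Huang, M. Lackner, L. S\'anchez-Fern\'andez, and P. Skowron. On the complexity of extended and proportional justified representation. In \emph{AAAI}, 2018.
\bibitem{doliveira21} R. G. L. D'Oliveira, M. M\'edard, and P. Sadeghi. Differential privacy for binary functions via randomized graph colorings. arXiv:2102.05172, 2021.
\bibitem{dong26} C. Dong and J. Peters. An axiomatic analysis of proportionality notions in approval-based multiwinner voting. arXiv:2605.04612, 2026.
\bibitem{dwork06} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{ht10} M. Hardt and K. Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.
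\bibitem{hillebrand26} Q. Hillebrand, P. Manurangsi, V. Suppakitpaisarn, and P. Vajanopath. Decisive margins in differentially private voting. arXiv:2608.18772, 2026.
\bibitem{kehne25} G. Kehne, U. Schmidt-Kraepelin, and K. Sornat. Robust committee voting, or the other side of representation. arXiv:2506.18643, 2025.
\bibitem{li24} Z. Li, Z. Guo, L. Xia, Y. Cao, and H. Wang. Differentially private approval-based committee voting. arXiv:2401.10122, 2024.
\bibitem{li23} Z. Li, A. Liu, L. Xia, Y. Cao, and H. Wang. Differentially private Condorcet voting. In \emph{AAAI}, 2023.
\bibitem{li25} Z. Li, A. Liu, L. Xia, Y. Cao, and H. Wang. Trading off voting axioms for privacy. In \emph{UAI}, 2025.
\bibitem{liu20} A. Liu, Y. Lu, L. Xia, and V. Zikas. How private are commonly-used voting rules? In \emph{UAI}, 2020.
\bibitem{lt19} J. Liu and K. Talwar. Private selection from private candidates. In \emph{STOC}, 2019.
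\bibitem{mt07} F. McSherry and K. Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem{sanchez17} L. S\'anchez-Fern\'andez, E. Elkind, M. Lackner, N. Fern\'andez, J. A. Fisteus, P. Basanta Val, and P. Skowron. Proportional justified representation. In \emph{AAAI}, 2017.
\end{thebibliography}

\appendix

\section{Deferred Proof from Section~\ref{sec:two}}\label{app:two}

\begin{proof}[Proof of Lemma~\ref{lem:pav}]
Let $V$ be an $\ell$-cohesive group whose members all have utility below $\ell$. One of its common alternatives, say $c$, lies outside $W$. Adding $c$ raises the PAV score by at least $|V|/\ell\ge n/k$.

For each member of $W\cup\{c\}$, consider the loss in score from deleting that member alone. A voter with utility $j>0$ contributes $1/j$ to $j$ of these losses, so they sum to at most $n$. The loss for $c$ is at least $n/k$. Hence some $a\in W$ has loss at most $(n-n/k)/k=n/k-n/k^2$. Replacing $a$ by $c$ gains at least $n/k^2$.
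\end{proof}

\section{Deferred Proofs from Section~\ref{sec:three}}\label{app:three}

\subsection{PE against JR with fewer alternatives}

\begin{proposition}\label{prop:few}
Let $m>3k$ and $w=\min\{n-s+1,\,m-3k\}$. If $\beta$-PE and $\theta$-JR are feasible together, then $\theta\beta^{(k-1)w}\le\e^\epsilon$. They are feasible together if $\theta\beta^{2km}\le\e^{\epsilon/2}$, or if $\theta\beta^{2km}\le\e^\epsilon$ and $n\ge n_0$.
\end{proposition}

\begin{proof}
In the construction for Theorem~\ref{thm:PEJR}(1), keep only $c_1,\dots,c_{w-1}$ among the $c_j$. Then $|B|\ge k$ still holds. Lower each of $k-1$ seats through the ranks $n',w-1,w-2,\dots,0$, and leave the last seat unchanged. This takes $(k-1)w$ steps and leaves only the passive voters unrepresented, so the result satisfies JR. Lemma~\ref{lem:reversal} applies as before.

For feasibility, choose in each profile at most $m$ voters whose ballots, as vectors in $\{0,1\}^A$, span all the ballots over $\mathbb R$. Let $G_P(W)\in[0,km]$ be the total utility of these voters. Their utilities determine all others, so a Pareto improvement raises $G_P$ by at least $1$. With $b=\ln\beta$, the score
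\[
bG_P(W)+(\ln\theta+kmb)\one[W\text{ satisfies JR}]
\]
meets both axioms and has values in $[0,\ln\theta+2kmb]$. Also $b\le\epsilon/(2km)\le\epsilon/(4kH_k)$. Use the exponential mechanism or Proposition~\ref{prop:floor}.
\end{proof}

\subsection{PE against EJR}

\begin{proof}[Proof of Theorem~\ref{thm:PEEJR}]
(1) Use the profiles from the proof of Theorem~\ref{thm:PEJR}(1). Put $j_k=0$ and $j_\ell=n'-\lceil\ell n/k\rceil+1$ for $1\le\ell<k$. Since $n>k$ and $\lceil(k-1)n/k\rceil=n-\lfloor n/k\rfloor\le n'$, we have $j_1>\dots>j_{k-1}\ge1$. Starting from $U$, lower seat $\ell$ to rank $j_\ell$ in unit steps, in the order $\ell=k,k-1,\dots,1$. No alternative is ever needed in two seats at once. The number of steps is
\[
n'+\sum_{\ell=1}^{k-1}\bigl(\lceil\ell n/k\rceil-1\bigr)\ge\frac n2+\frac{(k-1)(n-2)}2\ge\frac{(n-2)k}2 .
\]

We check that the final committee satisfies EJR in $P$. An $\ell$-cohesive group with a passive member has $\ell=1$ and contains voter $1$, who is represented. An $\ell$-cohesive group of active voters has $\ell<k$, since $n'<n$. Only $n'-j_\ell=\lceil\ell n/k\rceil-1$ active voters have utility below $\ell$, so some member of the group has utility at least $\ell$.

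Thus $p_P(U)\ge\kappa\beta^{(n-2)k/2}p_P(X)$ for every committee $X\subseteq B$. The same holds in $P'$ with $U$ and $X$ exchanged. Apply Lemma~\ref{lem:reversal}.

\medskip
(2) Fix an integer $t\ge\max\{3,3/\gamma\}$. Let $T=t^3$, $w=\binom{T}{t^2}$, and $\mu=\lfloor(k-1-w)/T\rfloor$. Below, $o(1)$ refers to $k\to\infty$ with $t$ fixed, uniformly in $n>k$.

\emph{The profiles.} Voter $1$ has ballot $\{a,x\}$ in $P$ and $\{a,x'\}$ in $P'$. Another $s-1$ voters have ballot $\{a\}$. Let $R$ be the set of the remaining $n-s$ voters. Split $R$ as evenly as possible into $w$ blocks, indexed by the $t^2$-subsets $I$ of $\{1,\dots,T\}$, and order the voters of each block. Each block has $(1+o(1))n/w$ voters. There are three further kinds of alternatives.
\begin{itemize}
\item For each $j\le T$, there are $\mu$ alternatives of \emph{type} $j$, approved exactly by the blocks with $j\notin I$. Each has $(1-1/t)(1+o(1))n$ supporters.
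\item Each voter in $R$ has a \emph{prefix} alternative, approved exactly by her and her predecessors in her block.
\item The remaining alternatives are dummies. There are at least $k$ of them, since $m\ge n+3k$.
\end{itemize}
Let $W$ consist of $x$, all alternatives of types $1,\dots,2t^2$, and enough dummies to fill the committee. Let $W'$ be $W$ with $x'$ in place of $x$.

\emph{$W$ satisfies EJR in $P$.} No alternative has supporters both inside and outside $R$. The only cohesive group outside $R$ is the set of supporters of $a$. It is only $1$-cohesive, and its member $1$ is represented. Every voter in $R$ has utility at least $\mu t^2$, so it suffices to rule out an $\ell$-cohesive group $V\subseteq R$ with $\ell>\mu t^2$.

Such a group has $|V|\ge\ell n/k\ge(1-o(1))n/t$. Since $w>t$, it meets two blocks when $k$ is large. Its common alternatives are therefore all typed, and they involve more than $t^2$ types. The fraction of index sets $I$ that avoid $t^2$ given types is
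\[
\prod_{i=0}^{t^2-1}\frac{T-t^2-i}{T-i}\le(1-1/t)^{t^2}\le\e^{-t}.
\]
So $|V|\le(1+o(1))\e^{-t}n$. As $\e^{-t}<1/t$, this is a contradiction for large $k$.

\emph{A long chain above $W'$.} Insert the alternatives of types greater than $2t^2$ into $W'$ one at a time. To insert $y$, go through its supporters block by block, in order. For the first voter of a block, replace a dummy by her prefix alternative. For each later voter, replace her predecessor's prefix alternative by hers. Each step raises one utility by $1$ and changes no other. As part of the last step, also replace all the prefix alternatives in the committee by $y$ and dummies, which changes no utility.

At most $1+\mu T+w\le k$ seats ever hold non-dummies, so all these steps are possible. The number of Pareto improvements is
\[
\mu(T-2t^2)(1-1/t)(1+o(1))n=(1-2/t)(1-1/t)(1+o(1))nk,
\]
which is at least $(1-3/t)nk\ge(1-\gamma)nk$ for large $k$. The final committee $Y$ contains neither $a$ nor $x$, so it violates JR in $P$. Hence
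\[
p_P(W)\ge\kappa\,p_P(Y)\ge\kappa\beta^{(1-\gamma)nk}p_P(W').
\]
The same holds in $P'$ with $W$ and $W'$ exchanged. Apply Lemma~\ref{lem:reversal} with $U=W$ and $B=W'$.

\medskip
(3) If an $\ell$-cohesive group witnesses that $Y$ violates EJR, then
\[
\AV_P(Y)\le nk-\frac{\ell n}{k}(k-\ell+1)\le nk-n\le(n-1)k .
\]
With $b=\ln\beta$, the score $b\,\AV_P(W)+(\ln\kappa+(n-1)kb)\one[W\text{ satisfies EJR}]$ therefore meets $\kappa$-EJR. It meets $\beta$-PE because Pareto improvements preserve EJR. Its sensitivity is at most $\ln\kappa+nkb$. In both cases of the statement $b\le\epsilon/(nk)$, and the values lie in $[0,2\epsilon]$. Use the exponential mechanism in the first case and Proposition~\ref{prop:floor} in the second.
\end{proof}

\subsection{PE against CC}

We omit the subscript $P$ when the profile is clear. The deficit has sensitivity at most $1$ and takes values in $\{0,\dots,q\}$. It is $0$ exactly for the Condorcet committee, so two distinct committees have total deficit at least $1$. It is $q$ for every dominated committee.

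\begin{lemma}\label{lem:deficit}
All committees $W,X$ satisfy $\AV(X)-\AV(W)\le2k\Delta(W)$. Any three distinct committees have total deficit greater than $n/2$.
\end{lemma}

\begin{proof}
Let $N(a)$ be the set of supporters of $a$. For $a\in W$ and $c\notin W$, comparing $W$ with the committee obtained by replacing $a$ by $c$ gives
\begin{equation}\label{eq:swap}
|N(a)\setminus N(c)|\ge q-\Delta(W).
\end{equation}
Hence $|N(c)|-|N(a)|\le n-2(q-\Delta(W))\le2\Delta(W)$. Matching $X\setminus W$ with $W\setminus X$ proves the first claim.

For distinct $W_1,W_2,W_3$, choose $a_1\in W_1\setminus W_3$, $a_2\in W_2\setminus W_1$, and $a_3\in W_3\setminus W_2$. The sets $N(a_1)\setminus N(a_2)$, $N(a_2)\setminus N(a_3)$, and $N(a_3)\setminus N(a_1)$ are pairwise disjoint. By \eqref{eq:swap}, the $j$th of them has at least $q-\Delta(W_j)$ voters. So the total deficit is at least $3q-n>n/2$.
\end{proof}

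\begin{proof}[Proof of Theorem~\ref{thm:PECC}]
The score defining $\pi$ has sensitivity at most $kb+\sigma=h/2$. So $\pi$ is $h$-DP, and so is its conditional distribution on any fixed pair of committees. Also $\pi$ satisfies $\e^b$-PE, because dominated committees have the largest possible deficit. Lemma~\ref{lem:deficit} and the identity $2kb+2\sigma=h$ give
\begin{equation}\label{eq:ratio}
\frac{\pi(X)}{\pi(W)}\le\exp\bigl(h\Delta(W)-\sigma(\Delta(W)+\Delta(X))\bigr)\qquad\text{for all }W,X.
\end{equation}
We first record three facts about an arbitrary pair $\{W,W'\}$ of distinct committees, with $S,y,x$ defined as in Mechanism~\ref{mech:CC}.

\emph{(a) We have $x\ge F(\Delta(W))$ and $1-x\ge F(\Delta(W'))$, and \eqref{eq:split} is symmetric in $W$ and $W'$.}
Indeed, $F(\Delta(W))+F(\Delta(W'))\le F(0)+F(1)=1$, and $1-x$ is the median of $F(\Delta(W'))$, $1-y$, and $1-F(\Delta(W))$.

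\emph{(b) If the pair is not close, then $x=y$.}
In this case \eqref{eq:ratio} gives $\pi(W')/\pi(W)\le\eta^{j-1}$, where $j=\Delta(W)$. Therefore
\[
y\ge\frac1{1+\eta^{j-1}}\ge\frac1{\eta^j+\eta^{j-1}}=F(j).
\]
Likewise $1-y\ge F(\Delta(W'))$.

\emph{(c) If $\Delta(W)+\Delta(W')<r+2$, then every other committee has deficit greater than $r$, and}
\begin{equation}\label{eq:mass}
\frac{1-S}{S}\le\min\Bigl\{\sigma,\ \frac12\e^{-\epsilon/\gamma}\Bigr\}.
\end{equation}
By Lemma~\ref{lem:deficit}, every other $X$ has $\Delta(X)>n/2-r-2$. This bound is at least $r$, since $n\ge4/\gamma=4r+4$. Since $h>\sigma$, \eqref{eq:ratio} now gives
\[
\frac{\pi(X)}{\pi(W)}\le\exp\bigl((h-\sigma)(r+2)-\sigma(n/2-r-2)\bigr)=\exp\bigl(h(r+2)-\sigma n/2\bigr).
\]
Here $h(r+2)=(1-\gamma^2)\epsilon/\gamma\le\epsilon/\gamma$, and $\sigma n/2\ge2\epsilon/\gamma+\ln((2+1/\sigma)M)$ by assumption. Summing over $X$ yields $(1-S)/S\le\e^{-\epsilon/\gamma}/(2+1/\sigma)$, which implies \eqref{eq:mass}.

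By (c), a profile has at most one close pair. Together with (a), this shows that the mechanism is well defined.

\emph{Privacy.} Let $P,P'$ be neighbors. If neither has a close pair, then $p=\pi$ in both. Otherwise, say that $\{W,W'\}$ is close in $P$. Then (c) applies to this pair in both profiles, so no other pair is close in $P'$. By (b), formula \eqref{eq:split} describes the mechanism in $P'$ as well, whether or not the pair is close there. All other committees keep their probabilities under $\pi$.

We have $F(j)/F(j+1)=\eta$. For $j\ge0$ we also have $1\le(1-F(j+1))/(1-F(j))\le\eta$, because $F(j)\le\eta/(1+\eta)$. So each argument of the medians defining $x$ and $1-x$ changes between $P$ and $P'$ by a factor of at most $\eta$, and so do the medians. By \eqref{eq:mass}, $S\in[\e^{-\sigma},1]$ in both profiles. Hence $p(W)$ and $p(W')$ change by a factor of at most $\e^{h+\sigma}=\e^\epsilon$.

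\emph{The axioms.} Suppose first that no pair is close. Then $p=\pi$ satisfies the PE inequalities. If $W$ is the Condorcet committee, then $\Delta(W)=0$ and $\Delta(X)\ge r$ for all $X\ne W$, so \eqref{eq:ratio} gives $p(W)\ge\eta\,p(X)$.

Now let $\{W,W'\}$ be close. By (a), \eqref{eq:mass}, and $\eta^{r+1}=\e^{h/\gamma}\le\e^{\epsilon/\gamma}$, each member of the pair has probability at least
\[
SF(r)\ge\tfrac12S\eta^{-r}\ge\tfrac12S\eta\,\e^{-\epsilon/\gamma}\ge\eta(1-S).
\]
So each member is at least $\eta$ times as likely as any committee outside the pair.

A dominated committee has deficit $q>r$ and lies outside the pair. Its PE inequality is inherited from $\pi$ if the dominating committee is also outside, and follows from $\eta\ge\e^b$ otherwise. By (c), a Condorcet committee must belong to the pair; say it is $W$. Then $x\ge F(0)=\eta/(1+\eta)$, so $p(W)\ge\eta\,p(W')$ as well.
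\end{proof}

\end{document}
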